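\documentclass[journal,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CDI}{\mathbb{C}_{DI}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}
\title{Deterministic Identification Over Channels With Synchronization Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deterministic identification (DI) capacity of a discrete memoryless channel (DMC) is found by counting the distinct rows, i.e., output distributions, of the words that meet the input constraint. We examine how far this rule extends when each input letter produces a string of random length and the receiver sees only the concatenation. For every such channel with finite alphabets, bounded output length per letter, and positive transmission capacity, the DI capacity is shown to equal the exponential growth rate of the number of distinct rows. If the input is binary and unconstrained, this rate is one bit. In particular, the binary deletion channel has DI capacity one for every deletion probability below one. Input-independent deletions, insertions, and repetitions leave the constrained DI capacity of any DMC unchanged, provided that the output lengths have exponential tails and symbols survive with positive probability. Without the assumption on the transmission capacity, the rule fails. We construct a binary channel whose $2^n$ rows are linearly independent at every block length $n$, and for which the number of identifiable messages is bounded in $n$ whenever the two error probabilities sum to less than one.
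\end{abstract}

\section{Introduction}

A receiver in Shannon's model \cite{S48} has to reproduce the message that was sent. A receiver in the identification model of Ahlswede and Dueck \cite{AD89} has one message in mind, unknown to the sender, and only has to decide whether that message was sent. When no randomization is available, the task is called deterministic identification (DI) \cite{J85,AN99}.

Salariseddigh, Pereg, Boche, and Deppe \cite{SPBD22} determined the DI capacity of a discrete memoryless channel (DMC) under an input constraint. Once letters with equal rows are merged, the capacity is the largest input entropy that the constraint allows. Their converse observes that two messages cannot share a codeword, and their direct part shows that nothing else limits the rate. Thus the DI capacity is obtained by counting distinct rows, however close to each other these rows may be.

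The application that motivates \cite{SPBD22} is molecular communication, where symbols can be lost or counted twice. The typicality decoder in \cite{SPBD22}, however, compares the $t$th output with the $t$th letter of a codeword, and so it relies on perfect synchronization. In Dobrushin's model of synchronization errors \cite{D67}, every input letter is replaced by a random string, and the boundaries between these strings are erased. The transmission problem is then difficult. Even for the binary deletion channel, the capacity is known only approximately \cite{CR21,P26}.

In this paper, we ask whether counting rows still gives the DI capacity in Dobrushin's model. Let $N_n$ be the number of distinct output distributions of the input words of length $n$ that meet the constraint. Our main result is that
\begin{align}
 \CDI(\W)=\lim_{n\to\infty}\frac1n\log N_n \label{Eq.Intro}
\end{align}
for every finite-alphabet channel $\W$ with bounded output length per letter and positive transmission capacity. The same formula holds for a DMC combined with input-independent deletions, insertions, and repetitions, as long as the lengths have exponential tails and not every symbol is deleted. In that case it reduces to the entropy formula of \cite{SPBD22}. Hence, the binary deletion channel with deletion probability $d<1$ has DI capacity $1$, although its transmission capacity is at most $1-d$.

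We also show where the rule stops. There is a noisy channel with three distinct rows whose DI capacity is $\log\frac{3+\sqrt5}{2}$, so it is not enough to count the rows of single letters. Furthermore, there is a binary channel with outputs of length at most three for which the right-hand side of (\ref{Eq.Intro}) is $1$, while the size of a DI code stays bounded as $n\to\infty$.

The difficulty in the direct part is the following. Synchronization can be restored by placing markers between blocks of length $L$, but a marker of length $\epsilon L$ fails with probability about $2^{-c\epsilon L}$, and two distinct rows may be much closer than that. We therefore construct inner codes of almost full rate whose rows are $2^{-\eta L}$ apart, for an arbitrarily small $\eta>0$. To this end, we look at the shortest output pattern on which two blocks differ. This turns the difference between two products of rows into an expansion in powers of a single polynomial. A gap argument from complex analysis shows that the terms of the expansion cannot cancel. Blocks of logarithmic length then reduce the problem to a memoryless one.

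\section{Definitions and Related Works}

\subsection{Notation}
Logarithms are to base $2$. The set of finite strings over $\Y$, including the empty string, is $\Y^*$. The length of $y$ is $|y|$, and $u^r$ stands for $r$ copies of $u$. For absolutely summable signed measures $P,Q$ on $\Y^*$, define the concatenation product
\begin{align}
 (PQ)(y)=\sum_{y'y''=y}P(y')Q(y'') \;.
\end{align}
We write $\norm{P}_1=\sum_y|P(y)|$. A probability measure $P$ has length generating function $g_P(z)=\sum_yP(y)z^{|y|}$ and mean length $\mu(P)$. Then $g_{PQ}=g_Pg_Q$, and Jensen's inequality gives
\begin{align}
 g_P(z)\geq z^{\mu(P)} \qquad\text{for } 0<z\leq1 \;. \label{Eq.Jensen}
\end{align}

\subsection{Channel Description}
A channel with synchronization errors $\W$ consists of finite alphabets $\X,\Y$ and a probability measure $W_x$ on $\Y^*$ for each $x\in\X$. The output distribution of a word $u=x_1\cdots x_n$ is
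\begin{align}
 W_u=W_{x_1}W_{x_2}\cdots W_{x_n} \;,
\end{align}
which we call the \emph{row} of $u$. Throughout, the output length under each $W_x$ is assumed to have a finite exponential moment. Put $\mu(u)=\mu(W_u)$ and $\Lambda=\max_{x\in\X}\mu(x)$.

As in \cite{SPBD22}, we fix a cost function $\phi:\X\to[0,\phi_{\max}]$ with $\phi(x_0)=0$ for some $x_0$, and a constraint $A>0$. A word of length $n$ is \emph{admissible} if $\sum_t\phi(x_t)\leq nA$. The unconstrained case is $\phi\equiv0$.

\begin{definition}
The channel is \emph{bounded} if every $W_x$ has finite support.
\end{definition}

\begin{definition}\label{Def.Oblivious}
The channel is \emph{oblivious}, with underlying DMC $V:\X\to\Y$, if $W_x$ is generated as follows. A finite template string over $\Y\cup\{*_1,*_2,\ldots\}$ is drawn from a distribution that does not depend on $x$, and that produces a star with positive probability. Then every $*_k$ is replaced by $Y_k$, where $Y_1,Y_2,\ldots$ are i.i.d.\ $\sim V(\cdot|x)$ and independent of the template.
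\end{definition}

Oblivious channels include deletions, geometric insertions, and Poisson repetitions, with the noise acting before or after the repetition. The term is taken from \cite{CDRV22}, where a similar binary model is studied.

\subsection{Coding}
\begin{definition}
An $(M,n,\lambda_1,\lambda_2)$ DI code consists of admissible words $u_1,\ldots,u_M\in\X^n$ and sets $\D_1,\ldots,\D_M\subseteq\Y^*$ such that, for all $i\neq j$,
\begin{align}
 P_{e,1}(i)=W_{u_i}(\D_i^c)\leq\lambda_1 \;,\qquad P_{e,2}(i,j)=W_{u_i}(\D_j)\leq\lambda_2 \;.
\end{align}
The largest such $M$ is denoted by $M^*(n,\lambda_1,\lambda_2)$. The DI capacity $\CDI(\W)$ is the supremum of the rates $R\geq0$ such that $M^*(n,\lambda_1,\lambda_2)\geq2^{nR}$ for all $\lambda_1,\lambda_2>0$ and all sufficiently large $n$.
\end{definition}

By the transmission capacity we mean the usual Shannon capacity without an input constraint.

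\subsection{Related Work}
The DI capacity of the binary symmetric channel is due to J\'aJ\'a \cite{J85}. The formula for an unconstrained DMC is stated in \cite{AD89,AN99}, and the constrained theorem is proved in \cite{SPBD22}. Later work treats memoryless channels with infinite input alphabets \cite{CDBW24}, the capacity of Gaussian channels in the $n\log n$ scale \cite{CDBW26,HB26}, and the speed of convergence for the binary symmetric channel \cite{LYYMH26}. All of these channels are synchronous. We know of no earlier DI capacity theorem for the deletion channel, for which the immediate bounds are the transmission capacity from below and one bit from above.

Our proof borrows several ideas. Generating functions of output positions were used for trace reconstruction by De, O'Donnell, and Servedio \cite{DOS17} and by Nazarov and Peres \cite{NP17}. The method was extended to oblivious channels in \cite{CDRV22} and to longer patterns by Chase \cite{C21}. The oblivious case of Lemma~\ref{Lem.Inner} below is a qualitative version of those results, whereas the bounded case needs a further argument, modeled on Ostrowski's theorem on power series with gaps \cite[Ch.~11]{R98}. Markers go back to Sellers \cite{S62}, and they are combined with short blocks in coded trace reconstruction \cite{CGMR20}. The final likelihood test, with codewords of nearly equal output entropy, is that of Colomer, Deppe, Boche, and Winter \cite{CDBW24}.

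For binary inputs we use the following algebraic fact. Note that the finitely supported signed measures on $\Y^*$ form the free associative algebra $\mathbb{R}\langle\Y\rangle$.

\begin{theorem}[see {\cite[Sec.~6.7]{Cohn}}]\label{Th.Cohn}
If two elements of a free associative algebra over a field do not commute, then they are free generators of the subalgebra that they generate. In particular, distinct words in these two elements have distinct products.
\end{theorem}

\section{Main Results}

\subsection{Channel Reduction and Synchronizability}
Following \cite{SPBD22}, let $\X_r$ contain one letter of least cost from each class of letters with equal rows. Define
\begin{align}
 \mathsf{H}(\W)&=\max\left\{H(X)\,:\;X\text{ takes values in }\X_r,\ \mathbb{E}\,\phi(X)\leq A\right\} \;,\\
 \Gamma(\W)&=\limsup_{n\to\infty}\frac1n\log N_n \;,\qquad N_n=\left|\{W_u:u\in\X^n\text{ admissible}\}\right| \;.
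\end{align}
Replacing a letter by its representative preserves the row of a word and does not raise its cost. By the method of types, there are $2^{n\mathsf{H}(\W)+o(n)}$ admissible words in $\X_r^n$. Hence $\Gamma(\W)\leq\mathsf{H}(\W)$, with equality if distinct words in $\X_r^n$ have distinct rows for every $n$.

For a nonempty string $w$, let $T_w(y)$ be the number of occurrences of $w$ as a contiguous substring of $y$. We have
\begin{align}
 T_w(y)+T_w(y')\leq T_w(yy')\leq T_w(y)+T_w(y')+|w| \;. \label{Eq.Additive}
\end{align}
Let $\tau_w(u)$ be the mean of $T_w$ under $W_u$. If $\mu(u)>0$, then superadditivity shows that the frequency
\begin{align}
 f_w(u)=\lim_{r\to\infty}\frac{\tau_w(u^r)}{r\mu(u)}=\sup_{r\geq1}\frac{\tau_w(u^r)}{r\mu(u)} \label{Eq.Frequency}
\end{align}
exists.

\begin{definition}
The channel is \emph{synchronizable} if $f_w(u)\neq f_w(v)$ for some string $w$ and some input words $u,v$ with $\mu(u),\mu(v)>0$.
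\end{definition}

\begin{lemma}\label{Lem.Sync}
Every channel with positive transmission capacity is synchronizable. So is every oblivious channel whose underlying DMC has two distinct rows.
\end{lemma}
The proof is given in Appendix~\ref{App.Sync}.

\subsection{Capacity Theorem}
\begin{theorem}\label{Th.Main}
Let $\W$ be either bounded and synchronizable, or oblivious. Then
\begin{align}
 \CDI(\W)=\Gamma(\W) \;.
\end{align}
Moreover, $\frac1n\log N_n$ and $\frac1n\log M^*(n,\lambda_1,\lambda_2)$ both converge to $\Gamma(\W)$, for all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$.
\end{theorem}

\begin{corollary}\label{Co.Single}
The single-letter formula $\CDI(\W)=\mathsf{H}(\W)$ holds in each of the following cases.
\begin{enumerate}
\item $\W$ is oblivious. The DI capacity is then that of the underlying DMC.
\item $\W$ is bounded and synchronizable, and the distribution of the output length is the same for all input letters.
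\item $\W$ is bounded, $|\X|=2$, and the transmission capacity is positive.
\end{enumerate}
\end{corollary}

Theorem~\ref{Th.Main} is proved in Subsections~\ref{Subsec.Direct} and~\ref{Subsec.Converse}, and the corollary in Subsection~\ref{Subsec.Corollary}.

\begin{example}
The binary deletion channel removes each bit independently with probability $d<1$. It is oblivious, so under the Hamming weight constraint $\sum_tx_t\leq nA$,
\begin{align}
 \CDI(\W)=H_2\left(\min\{A,\tfrac12\}\right) \;,
\end{align}
where $H_2$ is the binary entropy function. The value does not depend on $d$.
\end{example}

\begin{example}
Consider a Gaussian channel with power constraint $A$ and synchronization errors as in Definition~\ref{Def.Oblivious}. That is, the inserted symbols are real numbers and $Y_k=x+Z_k$ with $Z_k\sim\mathcal{N}(0,\sigma^2)$, $\sigma>0$. Restrict the input to $q$ points of $[-\sqrt A,\sqrt A]$, including $0$, and keep only the sign of each output symbol. The result is an oblivious channel whose underlying DMC has $q$ distinct rows, so the rate $\log q$ is approached. Thus the infinite DI capacity found in \cite{SPBD22} persists under such errors.
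\end{example}

\begin{example}\label{Ex.Golden}
Map the letters $a,b,c$ to the strings $0$, $01$, $10$, respectively, and apply a deletion channel with $d<1$. There is no input constraint. This channel is bounded, and it is synchronizable since $f_1(a)=0$ and $f_1(b)=\frac12$. Two words have the same row if and only if they are mapped to the same string, because that string is the unique longest output.

The words $ba$ and $ac$ give the same string, so every word can be rewritten as one of equal length that avoids $ba$. Distinct words that avoid $ba$ give distinct strings. Indeed, after a common prefix is removed, two factorizations of one string must begin with $a$ and with $b$. They are then forced to continue as $ac^k$ and $b^ka$ for some $k\geq1$, and the latter contains $ba$. Counting the words that avoid $ba$ gives $N_n=3N_{n-1}-N_{n-2}$ with $N_0=1$ and $N_1=3$. Therefore,
\begin{align}
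 \CDI(\W)=\log\frac{3+\sqrt5}{2}\approx1.388 \;.
\end{align}
\end{example}

\begin{remark}
Boundedness cannot be dropped from case 2 of Corollary~\ref{Co.Single}. Let $\Pr(N=k)=2^{-k-1}$ for $k\geq0$, and let $a,b,c$ produce $0^N$, $0^{N-1}1$, $10^{N-1}$, respectively, all three being empty when $N=0$. The rows are distinct, their length distributions agree, and $f_1(a)\neq f_1(b)$. If $E$ and $S$ are the point masses at the empty string and at the string $1$, then $W_b=\frac12(E+W_aS)$ and $W_c=\frac12(E+SW_a)$. Hence $W_{ba}=W_{ac}$. By the count in Example~\ref{Ex.Golden} and the converse below, $\CDI(\W)\leq\log\frac{3+\sqrt5}{2}<\log3$.
\end{remark}

\subsection{Achievability Proof}\label{Subsec.Direct}
There is nothing to prove if $\Gamma(\W)=0$, so fix $0<R<\Gamma(\W)$. In the oblivious case $V$ then has two distinct rows. By Lemma~\ref{Lem.Sync}, the channel is synchronizable in both cases.

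\subsection*{Pattern Statistics}
For a signed measure $D$ on $\Y^*$ and a string $w$, define
\begin{align}
 G_w(D;z,\zeta)=\sum_{t,s\geq0}D(\Y^t\,w\,\Y^s)\,z^t\zeta^s \;.
\end{align}
Here $\Y^tw\Y^s$ is the set of strings in which $w$ is preceded by exactly $t$ symbols and followed by exactly $s$ symbols. For a fixed $t$ these sets are disjoint, so
\begin{align}
 |G_w(D;z,\zeta)|\leq\frac{\norm{D}_1}{1-\zeta}\qquad\text{for }0<z\leq\zeta<1 \;. \label{Eq.GNorm}
\end{align}
The \emph{order} of $D$ is the least $|w|$ for which $G_w(D;\cdot,\cdot)\not\equiv0$. It is infinite only for $D=0$, because $G_w(D;0,0)=D(w)$. The difference of two probability measures with the same length distribution has order at least one.

\begin{lemma}\label{Lem.Pattern}
Let $P_i,P_i'$, $0\leq i<I$, be probability measures with a common length generating function $g$, and let $D_i=P_i-P_i'$. Let $w$ be a nonempty string such that every $D_i$ has order at least $|w|$. Then, for all probability measures $\alpha,\beta$,
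\begin{align}
 G_w\big(\alpha(P_0\cdots P_{I-1}-P'_0\cdots P'_{I-1})\beta;z,\zeta\big)
 =g_\alpha(z)g_\beta(\zeta)\sum_{i=0}^{I-1}g(z)^i\,G_w(D_i;z,\zeta)\,g(\zeta)^{I-1-i} \;. \label{Eq.Pattern}
\end{align}
If some $D_i$ is nonzero, then such a $w$ can be chosen with $G_w(D_i;\cdot,\cdot)\not\equiv0$ for at least one $i$.
\end{lemma}
\begin{proof}
Let $D$ have order at least $|w|$. Fix strings $y',y''$ and integers $t,s$. The set $\{y:y'yy''\in\Y^tw\Y^s\}$ is either empty or of the form $\Y^{t'}w'\Y^{s'}$, where $w'$ is the part of the occurrence of $w$ that falls in $y$. Unless the whole occurrence falls in $y$, we have $|w'|<|w|$, and the set has $D$-mass zero. Averaging over $y'\sim P$ and $y''\sim Q$, we obtain
\begin{align}
 G_w(PDQ;z,\zeta)=g_P(z)\,G_w(D;z,\zeta)\,g_Q(\zeta) \;.
\end{align}
Apply this identity to each term of the telescoping sum $\sum_i\alpha P_0\cdots P_{i-1}D_iP'_{i+1}\cdots P'_{I-1}\beta$. For the last claim, take a string that attains the least order among the $D_i$.
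\end{proof}

For an oblivious channel, all letters have the same length distribution, and for every symbol $y\in\Y$,
\begin{align}
 G_y(W_x-W_{x'};z,\zeta)=\big(V(y|x)-V(y|x')\big)\,\Psi(z,\zeta) \;. \label{Eq.Oblivious}
\end{align}
Here $\Psi(z,\zeta)$ is the expected sum of $z^t\zeta^s$ over the stars of the template, with $t$ and $s$ the numbers of symbols before and after the star. It is positive and continuous on $(0,1)^2$.

For a general bounded channel, the coefficients $G_w(D_i;z,\zeta)$ in (\ref{Eq.Pattern}) are polynomials that need not be proportional to each other, and later terms might cancel earlier ones. The next lemma shows that a short run of zero coefficients prevents this.

\begin{lemma}\label{Lem.Gap}
Let $p$ be a nonconstant polynomial with nonnegative coefficients and $p(1)=1$. Let $\cF$ be a finite set of polynomials of degree less than $\deg p$, with $0\in\cF$. For every sufficiently large $K$, with $K'=\lceil\sqrt K\rceil$, and every compact interval $J\subset(0,1)$ of positive length, there is a constant $c>0$ such that
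\begin{align}
 \max_{t\in J}\Big|\sum_{i=0}^\infty d_i(t)p(t)^i\Big|\geq c
\end{align}
whenever $d_0,d_1,\ldots\in\cF$, $d_i\neq0$ for some $i<K$, and $d_i=0$ for $K\leq i<K+K'$.
\end{lemma}
\begin{proof}
On the open unit disc we have $|p|<1$, so $F=\sum_id_ip^i$ is holomorphic there. The allowed sequences form a compact subset of $\cF^{\mathbb N}$, on which $\max_J|F|$ is continuous. By the identity theorem, it suffices to show that $F\not\equiv0$.

Assume that $F\equiv0$, and let $e$ be the largest index below $K$ with $d_e\neq0$. Let $\Omega$ be the component of $\{t\in\mathbb C:|p(t)|<1\}$ that contains the unit disc. The series converges locally uniformly on $\Omega$, so $F\equiv0$ on $\Omega$. Therefore the rational function $\Phi=\sum_{i\leq e}d_ip^{i-e-1}$ satisfies
\begin{align}
 \Phi=-\sum_{i\geq K+K'}d_i\,p^{i-e-1}\qquad\text{on }\Omega \;. \label{Eq.Phi}
\end{align}
All exponents on the right are at least $K'$. In particular, $\Phi$ has no pole in $\Omega$. We make three estimates, with constants that depend only on $p$ and $\cF$.

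First, (\ref{Eq.Phi}) gives $|\Phi(t)|\leq C_0\rho^{K'}$ for $|t|\leq\frac12$, where $\rho=p(\frac12)<1$.

Second, each ratio $d/p$ with $d\in\cF$ vanishes at infinity, and is thus bounded on $\{|p|\geq1\}$. So $|\Phi|\leq C_1K$ on that set. Since $\Omega$ is bounded and $|p|=1$ on its boundary, the maximum principle extends this bound to $\Omega$.

Third, there are $c_0>0$ and a large real number $t_*$ such that $p(t_*)\geq2$ and $c_0\leq|d(t_*)|\leq c_0\,p(t_*)/4$ for every nonzero $d\in\cF$. At this point the term $i=e$ dominates:
\begin{align}
 p(t_*)\,|\Phi(t_*)|\geq c_0-\frac{c_0}{4}\sum_{k\geq0}2^{-k}=\frac{c_0}{2} \;. \label{Eq.Far}
\end{align}

We now connect these regions. As $p'(1)>0$, some open neighborhood $\Delta$ of $1$ is mapped by $p$ biholomorphically onto a disc centered at $1$. The set $\Delta\cap\{|p|<1\}$ is connected and meets the unit disc, so it lies in $\Omega$. The set $\{|p|>1\}$ is connected, because it contains a neighborhood of infinity and, by the maximum principle, has no bounded component. Hence $U=\Omega\cup\Delta\cup\{|p|>1\}$ is a connected open set on which $\Phi$ is holomorphic and $|\Phi|\leq C_1K$.

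The two-constants theorem \cite[Sec.~4.3]{R95} provides $\gamma\in(0,1]$, depending only on $U$ and $t_*$, with the following property. If a holomorphic function is bounded by $M_1$ on $U$ and by $M_0\leq M_1$ on $\{|t|\leq\frac12\}$, then its modulus at $t_*$ is at most $M_0^\gamma M_1^{1-\gamma}$. Thus
\begin{align}
 |\Phi(t_*)|\leq\big(C_0\rho^{\sqrt K}\big)^\gamma(C_1K)^{1-\gamma} \;,
\end{align}
which contradicts (\ref{Eq.Far}) for large $K$.
\end{proof}

\subsection*{The Inner Codebook}
\begin{lemma}\label{Lem.Inner}
Let $\W$ be bounded or oblivious, $0<R<\Gamma(\W)$, and $\eta>0$. For all sufficiently large $L$, there is a set $\cC_L$ of at least $2^{LR}$ admissible words of length $L$, all of one type, such that
\begin{align}
 \norm{\alpha W_b\beta-\alpha W_{b'}\beta}_1\geq2^{-\eta L} \label{Eq.Separation}
\end{align}
for all distinct $b,b'\in\cC_L$ and all probability measures $\alpha,\beta$ with mean lengths at most $\Lambda L$.
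\end{lemma}
\begin{proof}
There are at most $(B+1)^{|\X|}$ types of length $B$. So for some $B$ there is a set $\cB\subseteq\X_r^B$ of more than $2^{BR}$ admissible words of one type with pairwise distinct rows. We call these words blocks. They share a nonconstant length generating function $g$.

A \emph{group} consists of $K$ arbitrary blocks followed by $K'=\lceil\sqrt K\rceil$ copies of one fixed block. Let $\cC_L$ consist of all concatenations of $\lfloor L/(B(K+K'))\rfloor$ groups, padded with $x_0$ to length $L$. These words are admissible and have one type. If $K$ is large enough, then $|\cC_L|\geq2^{LR}$ for all large $L$. It remains to fix $K$ and verify (\ref{Eq.Separation}).

\emph{Bounded channels.} Only finitely many of the polynomials $G_w(W_u-W_v;\cdot,\cdot)$, with $u,v\in\cB$ and $|w|\geq1$, are nonzero. Choose $\zeta\in(0,1)$ with $\zeta^{9\Lambda}>2^{-\eta}$ such that each of them remains a nonzero polynomial when its second argument is set to $\zeta$. The latter requirement excludes only finitely many values. Set
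\begin{align}
 p(t)=\frac{g(\zeta t)}{g(\zeta)} \;,\qquad
 \cF=\big\{G_w(W_u-W_v;\zeta t,\zeta):u,v\in\cB,\ |w|\geq1\big\} \;.
\end{align}
A block emits at most $\deg g$ symbols, so every element of $\cF$ has degree less than $\deg p$. Fix $K$ large enough for Lemma~\ref{Lem.Gap} as well, and let $J=[\zeta^2,\zeta]$.

Let $b\neq b'$ have blocks $b_i,b_i'$, $0\leq i<I$. Apply Lemma~\ref{Lem.Pattern} to $D_i=W_{b_i}-W_{b_i'}$, with $w$ as in its last claim, and with $\beta$ replaced by the product $\beta'$ of the row of the padding and $\beta$. The polynomials $d_i(t)=G_w(D_i;\zeta t,\zeta)$ are not all zero, and they vanish at the last $K'$ indices of every group. Let $i_0$ be the first index of the first group that contains a nonzero $d_i$. For $z=\zeta t$, the right-hand side of (\ref{Eq.Pattern}) equals
\begin{align}
 g_\alpha(z)\,g(z)^{i_0}\,g(\zeta)^{I-1-i_0}\,g_{\beta'}(\zeta)\cdot\sum_{i\geq i_0}d_i(t)p(t)^{i-i_0} \;. \label{Eq.Factored}
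\end{align}
By Lemma~\ref{Lem.Gap}, the sum has modulus at least $c$ for some $t\in J$, with $c$ independent of $L,b,b'$. The factors in front of it are generating functions, evaluated at points of $[\zeta^3,1]$, of measures whose mean lengths total at most $3\Lambda L$. By (\ref{Eq.Jensen}), their product is at least $\zeta^{9\Lambda L}$. Then (\ref{Eq.GNorm}) yields
\begin{align}
 \norm{\alpha W_b\beta-\alpha W_{b'}\beta}_1\geq c(1-\zeta)\zeta^{9\Lambda L}\geq2^{-\eta L} \label{Eq.Final}
\end{align}
for large $L$.

\emph{Oblivious channels.} Fix any sufficiently large $K$ and any $\zeta\in(0,1)$ with $\zeta^{9\Lambda}>2^{-\eta}$. Apply Lemma~\ref{Lem.Pattern} letter by letter, so that $I=L$ and $g$ now belongs to a single letter. Let $i_0$ be the first position at which the letters $b_i,b'_i$ differ. Choose a symbol $y$ such that $d_i=V(y|b_i)-V(y|b'_i)$ is nonzero at $i=i_0$. By (\ref{Eq.Oblivious}), we obtain (\ref{Eq.Factored}) with $\beta'=\beta$ and with the sum replaced by
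\begin{align}
 \Psi(z,\zeta)\sum_{i\geq i_0}d_i\,s^{i-i_0} \;,\qquad s=\frac{g(z)}{g(\zeta)} \;.
\end{align}
As $z$ ranges over $[\zeta^3,\zeta^2]$, the factor $\Psi$ stays bounded away from zero, and $s$ covers a compact subinterval of $(0,1)$ of positive length. The power series with coefficients in a fixed finite set and a nonzero constant term form a compact family that does not contain zero. So the displayed expression has modulus at least a constant $c>0$ for some such $z$, and (\ref{Eq.Final}) follows again.
\end{proof}

\subsection*{The Markers}
A \emph{cutting rule} for a word $\sigma$ splits each possible output of $\sigma$ into a prefix and a suffix. The point between them is the \emph{cut}. It is a function of the output of $\sigma$ alone.

\begin{lemma}\label{Lem.Marker}
Let $\W$ be synchronizable and $\epsilon\in(0,1)$. There is $c_1>0$ such that, for all large $L$, there are a word $\sigma$ with $|\sigma|\leq\epsilon L$ and a cutting rule with the following property. Suppose that the channel input begins with
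\begin{align}
 (\sigma b_1\sigma)(\sigma b_2\sigma)\cdots(\sigma b_m\sigma) \;, \label{Eq.Frames}
\end{align}
where $b_1,\ldots,b_m\in\X^L$ have a common type. A deterministic procedure, which knows only $m$, this type, and the channel output, finds the cuts of all $2m$ markers with probability at least $1-m2^{-c_1L}$.
\end{lemma}
The proof is given in Appendix~\ref{App.Marker}.

Let $\beta$ and $\alpha$ be the distributions of the parts of a marker's output before and after its cut, respectively. Their mean lengths are at most $\Lambda L$. Call the string between the two cuts of the $k$th frame of (\ref{Eq.Frames}) the $k$th \emph{piece}. Different pieces come from disjoint sets of input letters. They are therefore independent, and the $k$th has distribution
\begin{align}
 \widetilde W_{b_k}=\alpha W_{b_k}\beta \;.
\end{align}

\subsubsection*{Encoding}
Fix $\epsilon\in(0,1)$, take $c_1$ from Lemma~\ref{Lem.Marker}, and set
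\begin{align}
 L=\left\lceil\frac{2}{c_1}\log n\right\rceil ,\qquad \eta=\frac{c_1}{21} \;,\qquad
 \kappa=1+2\epsilon\left(1+\frac{\phi_{\max}}{A}\right),\qquad m=\left\lfloor\frac{n}{\kappa L}\right\rfloor .
\end{align}
Take $\cC_L$ from Lemma~\ref{Lem.Inner}. For large $n$, all pieces are recovered with probability at least $1-1/n$, and
\begin{align}
 \big\lVert\widetilde W_b-\widetilde W_{b'}\big\rVert_1\geq n^{-1/10}\qquad\text{for distinct }b,b'\in\cC_L \;. \label{Eq.PieceDistance}
\end{align}

We need a moment bound. Let $Y\sim\widetilde W_b$, and consider the probability measure $Q(y)=\frac12(2|\Y|)^{-|y|}$. Markov's inequality gives $\Pr\big(\log(Q(Y)/\widetilde W_b(Y))>s\big)\leq2^{-s}$. Since $\mathbb E|Y|^2=O(L^2)$, it follows that
\begin{align}
 \mathbb E\big(\log\widetilde W_b(Y)\big)^2=O(L^2) \;, \label{Eq.Moment}
\end{align}
uniformly in $b$.

A greedy choice gives at least $2^{-m}|\cC_L|^{(1-\epsilon)m}$ sequences in $\cC_L^m$, any two of which differ in at least $\epsilon m$ coordinates. For the $j$th sequence $(b_1,\ldots,b_m)$, let $P_j=\widetilde W_{b_1}\times\cdots\times\widetilde W_{b_m}$ be the joint distribution of its pieces, and let $H_j$ be the entropy of $P_j$. By (\ref{Eq.Moment}), $H_j=O(n)$. Losing a factor $O(n)$ in size, we keep only sequences whose entropies lie in one interval of length one.

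Message $j$ is sent as the word (\ref{Eq.Frames}), padded with $x_0$ to length $n$. This is possible since $m(1+2\epsilon)L\leq n$, and the cost is at most $mL(A+2\epsilon\phi_{\max})\leq nA$. The rate is at least $(1-\epsilon)R/\kappa-o(1)$.

\subsubsection*{Decoding}
To test message $j$, the receiver runs the procedure of Lemma~\ref{Lem.Marker} and extracts a tuple $\mathbf y$ of $m$ strings. It accepts if the procedure finds $2m$ cuts and
\begin{align}
 P_j(\mathbf y)\geq2^{-H_j-n^{2/3}} \;. \label{Eq.Test}
\end{align}

\subsection*{Error Analysis}
At the cost of adding $1/n$ to both error probabilities, we may assume that $\mathbf y$ is the tuple of true pieces. Suppose that message $i$ was sent. By (\ref{Eq.Moment}) and independence, $\log P_i(\mathbf Y)$ has variance $O(mL^2)=O(n\log n)$. Chebyshev's inequality gives
\begin{align}
 \Pr\left(|\log P_i(\mathbf Y)+H_i|>n^{2/3}\right)=O\big(n^{-1/3}\log n\big) \;, \label{Eq.Chebyshev}
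\end{align}
which bounds the type I error.

Now let $j\neq i$. Outside the event in (\ref{Eq.Chebyshev}), any $\mathbf y$ that passes (\ref{Eq.Test}) satisfies $P_i(\mathbf y)\leq2^{2n^{2/3}+1}P_j(\mathbf y)$. Hence
\begin{align}
 P_{e,2}(i,j)\leq o(1)+2^{n^{2/3}+1}\sum_{\mathbf y}\sqrt{P_i(\mathbf y)P_j(\mathbf y)} \;.
\end{align}
Any two distributions satisfy $\sum_y\sqrt{P(y)P'(y)}\leq\exp(-\norm{P-P'}_1^2/8)$. The sum above factors over the pieces, and (\ref{Eq.PieceDistance}) applies to at least $\epsilon m$ of them. It is thus at most
\begin{align}
 \exp\left(-\epsilon m\,n^{-1/5}/8\right)=\exp\left(-\Omega\big(n^{4/5}/\log n\big)\right) \;.
\end{align}
Both error probabilities therefore tend to zero, uniformly in the messages. Letting $\epsilon\to0$ and $R\to\Gamma(\W)$ completes the direct part.

\subsection{Converse Proof}\label{Subsec.Converse}
The argument is that of \cite{SPBD22}, and it applies to every channel. If $i\neq j$ and $W_{u_i}=W_{u_j}$, then $1-\lambda_1\leq W_{u_j}(\D_j)=W_{u_i}(\D_j)\leq\lambda_2$. So $M^*(n,\lambda_1,\lambda_2)\leq N_n$ whenever $\lambda_1+\lambda_2<1$. Since the direct part gives $\liminf\frac1n\log M^*\geq\Gamma(\W)$, all claims of Theorem~\ref{Th.Main} follow. \qed

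\subsection{Proof of Corollary~\ref{Co.Single}}\label{Subsec.Corollary}
Theorem~\ref{Th.Main} applies in all three cases, in the third by Lemma~\ref{Lem.Sync}. It suffices to show that distinct words in $\X_r^n$ have distinct rows.

In case 1, (\ref{Eq.Oblivious}) shows that $W_x=W_{x'}$ if and only if $V(\cdot|x)=V(\cdot|x')$. So $\W$ and $V$ have the same reduced alphabet. Apply Lemma~\ref{Lem.Pattern} letter by letter. For a suitable symbol $y$, the right-hand side of (\ref{Eq.Pattern}) is a positive function times a nonzero polynomial in $g(z)/g(\zeta)$, so it does not vanish identically.

In case 2, apply Lemma~\ref{Lem.Pattern} letter by letter with $w$ as in its last claim. Let $i$ be the largest index with $G_w(D_i;\cdot,\cdot)\not\equiv0$. The $i$th term of the sum in (\ref{Eq.Pattern}) has degree at least $i\deg g$ in $z$, and every earlier term has smaller degree. So the sum is nonzero.

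In case 3, if the two rows commuted, there would be at most $n+1$ distinct rows of length $n$, and the transmission capacity would be zero. Hence they do not commute, and Theorem~\ref{Th.Cohn} applies. \qed

\section{A Channel With Distinct Rows and Zero Capacity}

We now show that synchronizability cannot be omitted from the bounded case of Theorem~\ref{Th.Main}.

\subsection{Channel Description}
Let $\X=\Y=\{0,1\}$, with no input constraint. Write $\bar x=1-x$, and let $U,U'$ be independent fair bits. The channel $\W^\circ$ acts by
\begin{align}
 x\longmapsto\begin{cases}
 \bar x&\text{with probability }1/4 \;,\\
 x\,U&\text{with probability }1/2 \;,\\
 \bar x\,U\,U'&\text{with probability }1/4 \;.
 \end{cases}
\end{align}
It is bounded, and its length distribution does not depend on the input. Its two rows have disjoint supports, so a single use of the channel conveys one bit without error.

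\subsection{Main Result}
\begin{theorem}\label{Th.Counter}
For every $n$, the $2^n$ rows of $\W^\circ$ are linearly independent, and so $\Gamma(\W^\circ)=1$. Nevertheless, there is an absolute constant $C$ such that
\begin{align}
 \log M^*(n,\lambda_1,\lambda_2)\leq\frac{C}{(1-\lambda_1-\lambda_2)^8}
\end{align}
for all $n$ and all $\lambda_1+\lambda_2<1$. In particular, $\CDI(\W^\circ)=0$.
\end{theorem}
\begin{proof}
The only output of length $n$ that $x_1\cdots x_n$ can produce is $\bar x_1\cdots\bar x_n$, and it has positive probability. This proves linear independence. We will show that if two words $u,u'$ of length $n$ agree in their last $k\geq16$ letters, then
\begin{align}
 \tfrac12\norm{W_u-W_{u'}}_1\leq C'k^{-1/8} \;, \label{Eq.TV}
\end{align}
with $C'$ an absolute constant. For two codewords of a DI code, the left-hand side is at least $1-\lambda_1-\lambda_2$. Choose the least $k\geq16$ with $C'k^{-1/8}<1-\lambda_1-\lambda_2$. The codewords then have distinct suffixes of length $\min\{k,n\}$, so $M\leq2^k$, as required.

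The output can be generated by a walker on a sequence $\omega_1,\omega_2,\ldots$ of fair bits. The walker starts at position $0$. In step $i$, from position $t$, it reads $\omega_{t+1}$. If this bit equals the $i$th input letter, it moves to $t+2$. Otherwise there is a \emph{mismatch}, and it moves to $t+2+\xi$, where $\xi$ is an independent fair sign. The output is the prefix of $\omega$ up to the final position.

We run walkers for $u$ and $u'$ on the same $\omega$, one step of each at a time. If their final positions agree, then so do their outputs. We say that they \emph{meet} when they occupy the same position after the same number of steps. At a meeting, no bit beyond that position has been read. The signs are coupled by one of two rules.

\emph{Rule A} starts at a meeting and lasts for a prescribed number $r$ of steps. Draw a new list of signs, with partial sums $S_0,S_1,\ldots$, and let each walker use the $j$th sign at its own $j$th mismatch. Each walker reads new bits at increasing positions, so its number $N$ of mismatches is $\mathrm{Binomial}(r,\frac12)$ and independent of the list. Thus
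\begin{align}
 \mathbb E\big|S_N-S_{\lfloor r/2\rfloor}\big|\leq\big(\mathbb E\,|N-\lfloor r/2\rfloor|\big)^{1/2}\leq r^{1/4} \;.
\end{align}
The walker has advanced by $2r+S_N$. So after these $r$ steps, the expected distance between the walkers is at most $2r^{1/4}$.

\emph{Rule B} is used while the positions differ. In each step, draw one new sign for both walkers. The leading walker reads a bit that neither walker has read before and that the other is not reading now. Given the past, exactly one walker therefore has a mismatch with probability $\frac12$. In that case the distance changes by a fair sign, and otherwise it does not change. So the distance performs a lazy simple random walk until it reaches zero. By the reflection principle, from distance $a$ the probability of no meeting within $r$ steps is $O(a/\sqrt r)$.

Suppose that the walkers meet with $m$ steps remaining, as they do initially with $m=n$. If $m\leq k$, the remaining input letters agree, and common signs keep the walkers together to the end. If $m>k$, use Rule A until $\lfloor m^{3/4}\rfloor$ steps remain, and then use Rule B until they meet. This round fails to produce a meeting with probability
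\begin{align}
 O\big(m^{1/4}/m^{3/8}\big)=O\big(m^{-1/8}\big) \;.
\end{align}
If it succeeds, we repeat with at most $m^{3/4}\leq m/2$ steps remaining. Every phase uses new signs, so given $\omega$, each walker has the correct distribution. The values of $m$ in successive rounds exceed $k$ and at least halve each time. The total failure probability is thus $O(k^{-1/8})$, which proves (\ref{Eq.TV}).
\end{proof}

\section{Summary and Discussion}

Counting distinct rows gives the DI capacity of every bounded synchronizable channel, hence of every bounded channel with positive transmission capacity, and of every oblivious channel with exponential tails. In the three cases of Corollary~\ref{Co.Single}, the count reduces to the entropy formula of \cite{SPBD22}. Example~\ref{Ex.Golden} shows that rows of whole words have to be counted in general.

Theorem~\ref{Th.Counter} marks the limit of the rule. For a DMC, two distinct rows already imply a positive transmission capacity, which is why no additional hypothesis appears in \cite{SPBD22}. With synchronization errors, all $2^n$ rows can be linearly independent while only boundedly many of them are a fixed distance apart.

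We have not determined the DI capacity of a general channel that is not synchronizable, nor of a general unbounded channel that is not oblivious. For the Gaussian channel with synchronization errors, we have shown only that the capacity is infinite in the exponential scale. Whether the value $\frac12$ in the $n\log n$ scale \cite{CDBW26} survives deletions remains open.

\appendices
\section{Proof of Lemma~\ref{Lem.Sync}}\label{App.Sync}
Suppose that $\W$ is not synchronizable. We may assume $\Lambda>0$, as otherwise the output is always empty. Write $f_w$ for the common value of $f_w(u)$. By (\ref{Eq.Frequency}), for every word $u$ and every nonempty string $w$,
\begin{align}
 W_u(w)\leq\tau_w(u)\leq\mu(u)f_w \;.
\end{align}
Also $\sum_{|w|=k}f_w\leq1$ for each $k\geq1$. Consider a transmission code with $M$ words of length $n$ and maximal error probability at most $\frac14$. By Markov's inequality, the output of a codeword is both correctly decoded and of length at most $4\Lambda n$ with probability at least $\frac12$. The decoding sets are disjoint, so
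\begin{align}
 \frac M2\leq\sum_{|w|\leq4\Lambda n}\ \max_{u\in\X^n}W_u(w)\leq1+4\Lambda^2n^2 \;.
\end{align}
Hence the transmission capacity is zero.

For an oblivious channel, let $\nu_*>0$ and $\nu_y$ be the mean numbers of stars and of symbols $y$ in the template. Then $f_y(x)=(\nu_y+\nu_*V(y|x))/\Lambda$. If $V$ has two distinct rows, this depends on $x$ for some $y$. \qed

\section{Proof of Lemma~\ref{Lem.Marker}}\label{App.Marker}
Choose $w,u,v$ with $f_w(v)<f_w(u)$, and a number $\theta$ strictly between these frequencies. After replacing $u$ and $v$ by sufficiently high powers, we have
\begin{align}
 \frac{\tau_w(v)+|w|}{\mu(v)}<\theta<\frac{\tau_w(u)}{\mu(u)} \;. \label{Eq.Theta}
\end{align}
Set
\begin{align}
 r=\left\lfloor\frac{\epsilon L}{|u|+|v|}\right\rfloor ,\qquad \sigma=v^ru^r \;,\qquad
 h=\left\lfloor\frac r4\min\{\mu(u),\mu(v)\}\right\rfloor .
\end{align}
A \emph{window} is a run of $h$ consecutive output symbols. It is \emph{heavy} if it contains at least $\theta h$ occurrences of $w$. The output of $\sigma$ is cut just before its first heavy window, or at its end if it has none. The \emph{junction} is the boundary between the outputs of $v^r$ and $u^r$.

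Fix a small $\delta>0$, and put $q=\lceil(1+\delta)h/\mu(v)\rceil$ and $q'=\lfloor(1-\delta)h/\mu(u)\rfloor$. Consider the following events for a given marker.
\begin{enumerate}
\item Any $q$ consecutive copies of $v$ emit more than $h$ symbols. Over any $q+1$ consecutive copies, the sum of $T_w+|w|$ is less than $\theta h$.
\item The first $q'$ copies of $u$ emit at most $h$ symbols, and the sum of $T_w$ over these copies is at least $\theta h$. The word $u^r$ emits at least $h$ symbols.
\item The output length of $v^r$ is within $r\mu(v)/10$ of its mean. So is the number of output symbols between the junction and the start of the next marker, if there is one.
\end{enumerate}
These events involve $O(L)$ sums, each of $O(L)$ independent variables with uniformly bounded exponential moments. By (\ref{Eq.Theta}), if $\delta$ is small enough, a violation requires a deviation of $\Omega(L)$ from the mean. The Chernoff bound shows that all events hold for all $2m$ markers with probability at least $1-m2^{-c_1L}$, where $c_1>0$ does not depend on the words $b_k$. Assume that they do.

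A window inside the output of $v^r$ is covered by the outputs of $q+1$ consecutive copies of $v$. By (\ref{Eq.Additive}) and event 1, it is not heavy. By event 2, the window that starts at the junction lies inside the marker's output and is heavy. Thus the cut is at the junction or at most $h$ symbols before it.

The procedure finds the first cut by scanning for a heavy window from the start of the output. From a cut, it skips
\begin{align}
 \left\lfloor r\mu(u)+\mu_0+\tfrac12r\mu(v)\right\rfloor
\end{align}
symbols and resumes scanning. Here $\mu_0$ is the common mean output length of the words $b_k$ if such a word precedes the next marker, and $\mu_0=0$ otherwise. Measure positions from the start of the next marker's output. By event 3 and $h\leq r\mu(v)/4$, scanning resumes at a position between $0.15\,r\mu(v)-1$ and $0.6\,r\mu(v)$, whereas the cut of that marker is at a position of at least $0.65\,r\mu(v)$. So, for large $L$, scanning resumes inside the marker's output and before its cut, and it stops exactly at the cut. The lemma follows by induction over the markers. \qed

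\end{document}
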